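# A SHARP THRESHOLD FOR PAC LEARNING UNDER HELPFUL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis and Gilleron proved that DNF formulas and decision lists are PAC learnable under helpful distributions. Their teacher for decision lists designates two useful examples per term. We determine how many useful examples are needed. For targets with $s$ terms of width at most $w$ over $n$ variables, let $\tau=s\,H(\min(w/n,1/2))$, where $H$ is the binary entropy. Thus $\tau=s$ when the width is unrestricted. DNF and CNF formulas are learnable in usually polynomial time with $(1+o(1))\tau+1$ useful examples, and never need more than $s$. Decision lists are learnable with $(1+\eta)\tau+2$ useful examples, for each fixed $\eta>0$. Conversely, if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and $s,w,n$ are polynomially related, then $(1-n^{-\gamma})\tau$ useful examples do not suffice, for some $\gamma>0$, even when the teacher is computationally unbounded. Under the same hypotheses, the teaching set of every successful teacher determines, for infinitely many $n$, all but a vanishing fraction of the bits of a random member of an explicit family of monotone formulas. The lower bound rests on nearly complete graphs which split into large induced matchings.

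**Mathematics Subject Classification.** 68Q32, 68Q17.

**Keywords and phrases:** PAC learning, teaching model, collusion, induced matchings.

## Introduction

In the model of PAC learning under helpful distributions, due to Denis and Gilleron [7], a teacher attaches a polynomial set of useful examples to each target. The learner receives random examples and is not told which of them are useful. Its running time may be polynomial in the inverse of the least probability of a useful example. This help has a large effect. DNF formulas are not properly learnable in the standard model unless $\mathrm{NP}=\mathrm{RP}$ [1], whereas both DNF formulas and decision lists are properly learnable under helpful distributions.

The teacher used in [7] for decision lists comes from Li and Vitányi [13]. It supplies two examples per term, from which that term can be rebuilt. In their conclusion, Denis and Gilleron ask whether this already amounts to encoding the target, and whether useful examples can be uninformative about it. A quantitative question lies behind theirs. One could hope that a better teacher would reveal a small, well-chosen part of the target and let the learner infer the rest from random data. How small can this part be?

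Counting concepts does not answer the question, since a learner with unlimited time needs no teacher. For the same reason, bounds on the teaching dimension for exact identification [9, 12] do not apply. The hardness theorem of [1] excludes the empty teacher, and hence any hint short enough to be guessed. We know of no earlier lower bound in this model which grows with the number of terms.

We show that the answer is one example per term. More precisely, it is the number of examples needed to write down which variables occur in each term. For DNF formulas, the upper bound is simple, because the signs of the variables can be read from positive examples. Decision lists need a different argument, and we come within a factor $1+\eta$ of the same bound, with a running time whose exponent depends on $\eta$.

Our main result is the matching lower bound. Suppose that the number of terms, their width and the number $n$ of variables are polynomially related. Then a teacher who saves even a fraction $n^{-\gamma}$ of the examples can be removed altogether: one obtains a nonuniform algorithm which learns all DNF formulas under all distributions. In the model of [7], where hypotheses belong to the target class, this implies $\mathrm{NP}\subseteq\mathrm{P/poly}$.

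The proof relies on an unconditional statement about formulas. We construct a family of monotone DNF formulas which has nearly the largest possible entropy. Every subfamily which keeps a fraction $n^{-\beta}$ of this entropy still contains, under a single substitution of the variables, all DNF formulas with $n^\beta$ terms and $n^\beta$ variables. We apply this to the formulas which share a teaching set.

Several ingredients are borrowed. The graphs are those of Alon, Moitra and Sudakov [2]. Induced matchings have been used to hide information from a short message in lower bounds for matching problems [3, 8]. Papadimitriou, Schapira and Singer [15] used the Sauer–Shelah lemma to embed a hard problem in an arbitrary large family. The substitution which turns a monotone read-once DNF into an arbitrary DNF is due to Kearns, Li, Pitt and Valiant [11].

The model and the main theorem are stated in Section 1. The upper bounds for DNF formulas and for decision lists are proved in Sections 2 and 3. The family of formulas is constructed in Section 4. Section 5 contains the lower bound and its consequence for collusion.

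## 1. The size of teaching sets

### 1.1. Notations and preliminary definitions

Let $X_n=\{0,1\}^n$ and $[n]=\{1,\dots,n\}$. We write $\log$ for the logarithm in base 2.

A *term* is a conjunction of literals on distinct variables. Its *support* is the set of these variables, and its *width* is their number. The empty term is denoted by $1$. A decision list is a sequence $(t_1,b_1),\dots,(t_s,b_s),(1,b_{s+1})$ of terms with labels in $\{0,1\}$. Its value on $x$ is the label of the first term satisfied by $x$. Its *length* is $s$, so the final default item is not counted.

The length of a DNF is its number of terms. We regard a DNF as a decision list of the same length. The width of a concept is the largest width of its terms. The definitions for CNF are dual. We use any standard representation whose size $|c|$ is at least $\max(n,s)$ and is polynomial in $n$ and $s$.

For reals $x>0$ and $y\ge0$, let

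$$\Lambda(x,y)=x\,H(\min(y/x,1/2)).$$

We use the following standard properties.

- **(E1)** $\Lambda$ is nondecreasing in both arguments, and $\Lambda(tx,ty)=t\Lambda(x,y)$ for $t>0$.
- **(E2)** For integers $n\ge1$ and $w\ge0$, the number of subsets of $[n]$ with at most $w$ elements lies between $2^{\Lambda(n,w)}/(n+1)$ and $2^{\Lambda(n,w)}$.
- **(E3)** If $1\le w\le n$, then $\max(w,\ w\log(n/w),\ \log n)\le\Lambda(n,w)\le n$.

The *$w$-code* of a set of at most $w$ variables is its rank among these sets, ordered by cardinality and then lexicographically. It is written with $\lceil\Lambda(n,w)\rceil$ bits. Coding and decoding take polynomial time. We put

$$\tau(n,s,w)=s\,\Lambda(n,w)/n .$$

Note that $\tau(n,s,w)=s$ when $w\ge n/2$.

### 1.2. The model

A *teacher* $\mathcal T$ for a class $C$ maps each $c\in C$ to a set $\mathcal T(c)$ of examples $(x,c(x))$, of cardinality polynomial in $|c|$. The map need not be computable. For a distribution $D$, let $D_{\min}(c)$ be the least probability of an instance occurring in $\mathcal T(c)$, or $1$ if $\mathcal T(c)$ is empty. The distribution is *helpful* if $D_{\min}(c)>0$.

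**Definition 1.1** [7]**.** The class $C$ is *learnable with* $\mathcal T$ if some algorithm has the following property. It receives $\epsilon$, $\delta$, a bound $l\ge|c|$, and random examples of $c\in C$ drawn from any helpful distribution $D$. With probability at least $1-\delta$, it halts in time polynomial in $1/\epsilon$, $1/\delta$, $l$ and $1/D_{\min}(c)$, and outputs some $h\in C$ whose error under $D$ is at most $\epsilon$.

This is the notion called learnability in *usually polynomial time* in [7]. Our lower bounds hold a fortiori if the time bound is required on every run. A learner is *nonuniform* if it also receives an advice string of polynomial length which depends only on its numerical parameters.

For a sample $S$, viewed as a multiset, let $f_{\min}(S,c)$ be the value of $D_{\min}(c)$ for the empirical distribution of $S$. An *Occam algorithm* for $C,\mathcal T$ receives a sample $S\supseteq\mathcal T(c)$ of $c$. In time polynomial in $|c|$ and $Card(S)$, it returns a concept of $C$ which is consistent with $S$ and has size at most

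$$a_0\,(|c|/f_{\min}(S,c))^{b_0}\,Card(S)^{\alpha},$$

where $a_0$, $b_0$ and $\alpha<1$ are constants.

**Theorem 1.2** ([7], Theorem 2.2)**.** *A class $C$ is learnable with $\mathcal T$ whenever the pair $C,\mathcal T$ admits an Occam algorithm.*

### 1.3. The threshold theorem

**Theorem 1.3.** *In (i) and (ii), $n$, $s$ and $w$ denote the number of variables, the length and the width of the target.*

*(i) Each of the classes DNF, monotone DNF and CNF is learnable with a polynomial-time teacher which uses at most $\lceil s\lceil\Lambda(n,w)\rceil/n\rceil$ examples. This is at most $s$, and it is at most $(1+1/\log n)\,\tau(n,s,w)+1$ for $n\ge2$.*

*(ii) For each fixed $\eta>0$, decision lists are learnable with a polynomial-time teacher which uses at most $(1+\eta)\,\tau(n,s,w)+2$ examples.*

*(iii) For each $a\in(0,1)$ there is $\gamma>0$ with the following property. Let $s=s(n)$ and $w=w(n)$ be integers such that, for all large $n$,*

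$$n^a\le s\le n^{1/a},\qquad n^a\le w\le n. \tag{1}$$

*Let $C$ be one of the four classes above. Let $\mathcal T$ be a teacher which, for all large $n$, uses at most $(1-n^{-\gamma})\,\tau(n,s,w)$ examples for every concept over $X_n$ of length $s$ and width at most $w$. If $C$ is learnable with $\mathcal T$, even nonuniformly, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

For nonuniform learners, the complexity assumption behind (iii) is necessary. Indeed, finding a consistent concept of given size is an NP search problem. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, all four classes are therefore nonuniformly learnable with the empty teacher.

## 2. Learning DNF formulas

Our teachers use examples to carry binary strings. To *send* a string, the teacher pads it to a multiple of $n$ bits, cuts it into blocks $x\in X_n$, and puts each $(x,c(x))$ in the teaching set. The order of the blocks is lost. We shall only need to recover short factors of the string, that is, short runs of consecutive bits.

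For a sample $S$, let $P_i$ be the set of instances whose frequency in $S$ is at least $1/i$. Then $|P_i|\le i$, and $P_i$ contains all the blocks once $i\ge1/f_{\min}(S,c)$. As in [7], our Occam algorithms examine these sets for increasing $i$.

For $x\in X_n$ and a set $U$ of variables, let $x[U]$ be the unique term with support $U$ which $x$ satisfies.

*Proof of Theorem 1.3(i).* The teacher sends the concatenation of the $w$-codes of the $s$ supports. This takes at most $\lceil s\lceil\Lambda(n,w)\rceil/n\rceil$ examples, and the two estimates follow from (E3). Each code has at most $n$ bits, so it lies within two consecutive blocks. The learner is given in Figure 1.

```
Algorithm OccamSupports
input: S
begin
   for i = 1, 2, ...
      Collect the empty set and every set U whose w-code, for some
         w <= n, is a factor of xx' for some x, x' in P_i
      Form the terms x[U], for collected U and positive x in S
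      Discard the terms satisfied by a negative example of S
      Run the greedy set cover algorithm on the positive examples
      if it covers them with at most i(1 + ln Card(S)) terms
         then output the disjunction of these terms and halt
      endif
   endfor
end
```

Figure 1. An Occam algorithm for DNF formulas.

Every output is consistent with $S$. Consider the stage $i=\max(|c|,\lceil1/f_{\min}(S,c)\rceil)$. All the supports of $c$ are collected at this stage. If a term of $c$ with support $U$ is satisfied by an example $x$ of $S$, then this term is $x[U]$, and it is not discarded. So at most $s$ of the remaining terms cover the positive examples. The greedy algorithm then finds a cover with at most $s(1+\ln Card(S))$ terms [5].

The algorithm thus halts by this stage. Since $1/f_{\min}(S,c)\le Card(S)$, its running time is polynomial. Its output satisfies the Occam bound with $\alpha=1/2$, and Theorem 1.2 applies.

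For monotone DNF, we also discard the terms which are not monotone. The case of CNF follows by negation. $\square$

## 3. Learning decision lists

The preceding proof uses the fact that the terms of a DNF can be selected by set cover. For decision lists we use instead the greedy procedure of Rivest [16]. It is given a sample and a set $\Delta$ of terms containing $1$. It repeatedly selects a term of $\Delta$ which is satisfied by some remaining examples, all with the same label, appends the corresponding item, and removes these examples. It uses each term at most once. If some decision list over $\Delta$ is consistent with the sample, it removes all the examples.

To obtain an Occam algorithm in this way, we need a set $\Delta$ whose size does not grow with the sample. The terms $x[U]$ are therefore unsuitable. Sending all the signs is too expensive when the terms are wide. We show that wide terms can be arranged in groups which share nearly all their signs, and that the terms left over need not be sent at all.

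*Proof of Theorem 1.3(ii).* We may suppose that $\eta\le1$. Fix the constants

$$n_0=2^{4/\eta},\qquad K=\lceil6n_0/\eta\rceil .$$

If $n<n_0$, or $s=0$, or $w=0$, the teaching set is empty. Otherwise, write $\Lambda=\Lambda(n,w)$ and $L=\lceil\Lambda\rceil$. By (E3), $\Lambda\ge4/\eta$, and so $L\le(1+\eta/4)\Lambda$.

**The teacher when $w\le\eta\Lambda/4$.** The *record* of a term is the $w$-code of its support, followed by its signs padded to $w$ bits. It has $L+w\le(1+\eta)\Lambda$ bits. The teacher sends the concatenation of the $s$ records.

**The teacher when $w>\eta\Lambda/4$.** By (E3), $\log(n/w)<4/\eta$. Hence $n<n_0w\le n_0\Lambda$, and

$$3n/K\le\eta\Lambda/2. \tag{2}$$

Two terms *conflict* on a variable if they contain it with opposite signs. They are *far* if they conflict on at least $n/K^3$ variables. In any nonempty collection of far pairs, some variable is a conflict for at least a fraction $K^{-3}$ of the pairs. Choosing such variables greedily, we get a set $R$ with

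$$|R|\le\lceil2K^3\ln s\rceil$$

such that every far pair of terms of $c$ conflicts on a variable of $R$. There are polynomially many assignments $\rho$ to $R$. A term is *compatible* with $\rho$ if $\rho$ falsifies none of its literals. Two terms of $c$ which are compatible with the same $\rho$ are not far.

As long as some $\rho$ is compatible with the terms of $K$ ungrouped, non-default items, the teacher makes these $K$ items into a group. At the end, each $\rho$ is compatible with fewer than $K$ such items.

Consider a group, and let $J$ be the set of variables on which two of its terms conflict. Then $|J|\le\binom K2n/K^3\le n/K$. A variable outside $J$ has at most one sign in the group. The *record* of the group consists of:

- the $w$-codes of the $K$ supports;
- the characteristic vector of $J$;
- a vector of $n$ bits giving the common signs outside $J$;
- the signs on $J$ of each of the $K$ terms, padded to $n$ bits in total.

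This record determines the $K$ terms. By (2), it has $KL+3n\le K(1+\eta)\Lambda$ bits. The teacher sends the concatenation of the group records. It adds one example whose instance is the characteristic vector of $R$.

In both cases the teacher runs in polynomial time and uses at most $(1+\eta)s\Lambda/n+2$ examples.

**The learner.** A record has at most $(K+3)n$ bits, so it lies within $K+4$ consecutive blocks. Let $\Gamma_i$ consist of the term $1$ and of all terms obtained by reading a factor of a concatenation of $K+4$ members of $P_i$ as a record. Both formats and all values $w\le n$ are tried.

Let $\Delta_i$ be the set of satisfiable conjunctions $\rho\wedge\omega\wedge t$ such that:

- $t\in\Gamma_i$;
- $\omega$ is a term of width less than $K$;
- $\rho$ is a term of width at most $\lceil2K^3\ln i\rceil$ whose support is empty or has its characteristic vector in $P_i$.

When $n<n_0$, let $\Delta_i$ be the set of all terms instead. For fixed $\eta$, the set $\Delta_i$ can be listed in time polynomial in $n$ and $i$. The learner runs Rivest's procedure with $\Delta_1,\Delta_2,\dots$ and outputs the first consistent list it obtains.

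Let $i=\max(|c|,\lceil1/f_{\min}(S,c)\rceil)$. It suffices to prove that $c$ is equivalent to a decision list over $\Delta_i$. The learner is then an Occam algorithm with $\alpha=0$. The claim is immediate except for the second teacher, so we consider that case. All the grouped terms belong to $\Gamma_i$. We eliminate the others by the usual expansion of the negations of a bounded number of terms (compare [4]).

Fix an assignment $\rho$ to $R$, viewed as a term. Delete from $c$ the items which are not compatible with $\rho$. Let $u_1,\dots,u_q$ be the remaining ungrouped, non-default terms, in their order in $c$. We have $q<K$.

For $0\le j\le q$, define a list $c_j$ as follows. Delete the items of $u_1,\dots,u_j$. If $j<q$, also replace $u_{j+1}$ by $1$ and delete all later items. Every term of $c_j$ is in $\Gamma_i$, and its last term is $1$. Let $W_j$ be the set of conjunctions obtained by negating one literal from each of $u_1,\dots,u_j$, with $W_0=\{1\}$. An input satisfies some member of $W_j$ if and only if it falsifies all of $u_1,\dots,u_j$.

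For $j=q,q-1,\dots,0$ in this order, and for each $\omega\in W_j$, write a copy of $c_j$ in which every term is conjoined with $\rho\wedge\omega$. Omit the unsatisfiable terms.

Let $x$ satisfy $\rho$, and let $j$ be the largest index such that $x$ falsifies $u_1,\dots,u_j$. Then $c(x)=c_j(x)$. The input $x$ satisfies no term in the copies of index greater than $j$. It satisfies some $\omega\in W_j$, and the first such copy gives it the value $c_j(x)$.

Concatenating these lists over all $\rho$ and adding a default item, we get a decision list over $\Delta_i$ which is equivalent to $c$. $\square$

**Remark 3.1.** Suppose that $s$ is polynomial in $n$, and that in each term each variable is independently positive, negative or absent with probability $1/3$. With high probability, the second teacher is used and all pairs of terms are far. No group is then formed, and the teaching set has a single example. So the lower bound cannot be obtained from uniformly random formulas.

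## 4. Large sets of formulas

### 4.1. Induced matchings and shattered sets

Let $E\subseteq[V]\times[V]$ be a bipartite graph. Edges $(u_1,v_1),\dots,(u_m,v_m)$ form an *induced matching* if $(u_i,v_j)\notin E$ whenever $i\ne j$. In particular, the $u_i$ are distinct, and so are the $v_i$.

We need the following bipartite form of the geometric construction of Alon, Moitra and Sudakov.

**Lemma 4.1** (after [2], Section 2.1)**.** *Let $d\ge1$ and $V=36^d$. There is a graph $E\subseteq[V]\times[V]$ with*

$$|E|\ge\bigl(1-2e^{-2d/36^4}\bigr)V^2$$

*whose edges can be partitioned into at most $2^{-d}V^2$ induced matchings.*

A proof with these parameters is given in Appendix A.

A family $F$ of sets *shatters* a set $Y$ if every subset of $Y$ has the form $A\cap Y$ with $A\in F$.

**Lemma 4.2** (Sauer [17], Shelah [18])**.** *If a family of subsets of an $N$-element set shatters no set with more than $r$ elements, then it has at most $\sum_{j\le r}\binom Nj\le(N+1)^r$ members.*

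### 4.2. Universal sets

A *projection* is a map $\pi:X_m\to X_n$ in which every coordinate is a constant or a literal of the input. If $h$ is a DNF or a decision list, then $h\circ\pi$ simplifies to a concept of the same kind and of no greater length.

**Definition 4.3.** A set $F$ of concepts over $X_n$ is *$m$-universal* if there is a projection $\pi:X_m\to X_n$ such that every DNF over $X_m$ with at most $m$ terms is equivalent to $c\circ\pi$ for some $c\in F$.

The same projection must serve for all these formulas. An $m$-universal set is also $m'$-universal for $m'\le m$, since the extra variables can be fixed.

**Theorem 4.4.** *For each $a\in(0,1)$ there is $\beta\in(0,a]$ such that the following holds for all large $n$ and all $s,w$ satisfying (1). Write $\Lambda=\Lambda(n,w)$. There is a set $\mathcal M$ of pairwise inequivalent monotone DNF formulas over $X_n$, of length $s$ and width at most $w$, such that:*

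*(i) $\log|\mathcal M|\ge(1-n^{-\beta})\,s\Lambda$;*

*(ii) every $F\subseteq\mathcal M$ with $\log|F|\ge n^{-\beta}s\Lambda$ is $\lceil n^\beta\rceil$-universal.*

By (E2), there are at most $2^{s\Lambda}$ monotone formulas of this length and width. Thus (i) is asymptotically optimal.

*Proof.* The constants implicit in this proof depend only on $a$. Let $d$ be the largest integer such that $V=36^d\le n^{a/4}$. Then $2^d=n^{\Theta(1)}$. Fix the graph $E$ and the partition given by Lemma 4.1. Put

$$\ell=\lceil\log s\rceil,\quad G=\Bigl\lfloor\frac sV\Bigr\rfloor,\quad B=\Bigl\lfloor\frac{n-V-2\ell}{V}\Bigr\rfloor,\quad k=\Bigl\lfloor\frac{w-\ell-1}{V}\Bigr\rfloor,\quad m=\lfloor2^{d/2}\rfloor .$$

**The formulas.** We use three kinds of variables:

- address variables $p_{i,b}$, for $i\in[\ell]$ and $b\in\{0,1\}$;
- selector variables $z_u$, for $u\in[V]$;
- data variables $x_{v,j}$, for $v\in[V]$ and $j\in[B]$.

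There are at most $n$ of them. The other variables are unused.

The $s$ terms are indexed by distinct pairs $(g,u)$, where $g\in\{0,1\}^\ell$ and $u\in[V]$. We choose $G$ addresses $g$, called *full*, and pair each of them with all $u\in[V]$. One further address is used for the remaining $s-GV$ terms.

A *cell* is a tuple $(g,u,v,j)$ with $g$ full, $(u,v)\in E$ and $j\in[B]$. The $B$ cells which share $g,u,v$ form a *star*. There are $G|E|\le sV$ stars and at most $sn$ cells. A set $A$ of cells is *admissible* if it has at most $k$ cells in each star. For such a set, let $c_A$ be the disjunction of the $s$ terms

$$t_{g,u}=\bigwedge_{i\le\ell}p_{i,g_i}\ \wedge\ z_u\ \wedge\bigwedge_{(v,j):\,(g,u,v,j)\in A}x_{v,j}.$$

Each term has width at most $\ell+1+Vk\le w$. Any one term can be isolated by fixing the address and selector variables, so distinct admissible sets give inequivalent formulas. Let $\mathcal M$ be the set of these formulas. We identify $c_A$ with $A$.

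**Proof of (i).** The choices in different stars are independent. By (E2) and (E1),

$$\log|\mathcal M|\ \ge\ G|E|\bigl(\Lambda(B,k)-\log(n+1)\bigr)\ =\ \frac{G|E|}{V}\bigl(\Lambda(VB,Vk)-V\log(n+1)\bigr).$$

Each of the ratios $GV/s$, $|E|/V^2$, $VB/n$ and $Vk/w$ is at least $1-n^{-\Omega(1)}$. The first two give $G|E|/V\ge(1-n^{-\Omega(1)})s$. The last two, together with (E1), give $\Lambda(VB,Vk)\ge(1-n^{-\Omega(1)})\Lambda$. Finally, $\Lambda\ge w\ge n^a$, so $V\log(n+1)\le n^{-\Omega(1)}\Lambda$. This proves (i) for all small enough $\beta$.

**Proof of (ii).** Let $F\subseteq\mathcal M$ satisfy $\log|F|\ge n^{-\beta}s\Lambda$. Given a set $Y$ of cells, call a star *rich* if it contains at least $2m$ cells of $Y$. Call $Y$ *good* if there are $m$ rich stars which have the same address and whose edges belong to the same matching of the partition.

We first show that $F$ shatters a good set. Let $Y$ be a shattered set which is not good. Since $Y$ is shattered, it is contained in an admissible set. It therefore has at most $k\le w/V$ cells in each star. Since $Y$ is not good, there are at most $G\cdot2^{-d}V^2\cdot m$ rich stars. Counting the cells in rich stars and in other stars separately, we get

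$$|Y|\ \le\ G\,2^{-d}V^2m\cdot\frac wV+2m\,sV\ \le\ 3m\,2^{-d}sw\ \le\ 3\cdot2^{-d/2}s\Lambda .$$

Here we used $GV\le s$, $2^dV\le V^2\le w$ and $w\le\Lambda$. If $F$ shattered no good set, Lemma 4.2 would give

$$\log|F|\le3\cdot2^{-d/2}s\Lambda\log(sn+1).$$

For small enough $\beta$ and large $n$, the right-hand side is less than $n^{-\beta}s\Lambda$. This contradicts the hypothesis on $F$.

So let $Y$ be a good set shattered by $F$. Let $g$ be the address of the $m$ rich stars, and let $(u_1,v_1),\dots,(u_m,v_m)$ be their edges. In the $i$-th star, choose $2m$ cells of $Y$ and index them by the $2m$ literals $\lambda$ over $y_1,\dots,y_m$. We write these cells as $(g,u_i,v_i,j(i,\lambda))$. Define a projection $\pi$ as follows:

- $p_{i,b}$ is set to $1$ if $b=g_i$, and to $0$ otherwise;
- $z_u$ is set to $1$ if $u\in\{u_1,\dots,u_m\}$, and to $0$ otherwise;
- $x_{v_i,j(i,\lambda)}$ is replaced by the literal $\lambda$;
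- all other variables are set to $1$.

This is well defined because the $v_i$ are distinct.

Under $\pi$, every term of $c_A$ other than $t_{g,u_1},\dots,t_{g,u_m}$ becomes false. The term $t_{g,u_i}$ can contain $x_{v,j}$ only if $(u_i,v)\in E$. The matching is induced, so $v_i$ is the only neighbour of $u_i$ among $v_1,\dots,v_m$. Hence, for every admissible $A$,

$$c_A\circ\pi\ \equiv\ \bigvee_{i=1}^m\ \ \bigwedge_{\lambda:\,(g,u_i,v_i,j(i,\lambda))\in A}\lambda .$$

The right-hand side depends only on $A\cap Y$. As $Y$ is shattered, we can choose $A\in F$ so as to prescribe the $m$ conjunctions arbitrarily. A formula with fewer than $m$ terms is obtained by making the other conjunctions contradictory.

Thus $F$ is $m$-universal. Since $m=n^{\Omega(1)}$, we have $m\ge\lceil n^\beta\rceil$ for small enough $\beta$. $\square$

The induced matching is needed because shattering gives no control over the cells outside $Y$. Without it, such cells could bring into one term the variables reserved for another. The density of $E$ is what makes the threshold exact.

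## 5. Lower bounds and collusion

Throughout this section, we fix $a$, the constant $\beta$ of Theorem 4.4, and sequences $s(n)$, $w(n)$ satisfying (1). We write $\mathcal M_n$ for the corresponding set of formulas, and $\Lambda$ for $\Lambda(n,w)$. Given a teacher, a *fibre* is the set of all members of $\mathcal M_n$ which have a given teaching set. A fibre $F$ is *large* if $\log|F|\ge n^{-\beta}s\Lambda$.

### 5.1. Removing the teacher

**Lemma 5.1.** *Let $\gamma=\beta/2$ and let $n$ be large. If a teacher uses at most $(1-n^{-\gamma})\,\tau(n,s,w)$ examples for each member of $\mathcal M_n$, then it has a large fibre.*

*Proof.* There are $2^{n+1}$ labelled examples, and hence at most $2^{(n+1)r+1}$ sets of at most $r$ examples. For $r=(1-n^{-\gamma})s\Lambda/n$, we have $(n+1)r\le(1-n^{-\gamma}+1/n)s\Lambda$. By Theorem 4.4(i), some fibre $F$ satisfies

$$\log|F|\ge(n^{-\gamma}-n^{-\beta}-1/n)\,s\Lambda-1 .$$

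Since $s\Lambda\ge n^{2a}$ and $\beta\le a<1$, this is at least $n^{-\beta}s\Lambda$ for large $n$. $\square$

**Proposition 5.2.** *Let $\mathcal A$ be a possibly nonuniform algorithm which learns the members of $\bigcup_n\mathcal M_n$ with a teacher $\mathcal T$, using hypotheses from a class $\mathcal H$. Here $\mathcal H$ is the class of DNF formulas, of decision lists, or of circuits. Suppose that $\mathcal T$ has a large fibre for all large $n$. Then DNF is nonuniformly PAC learnable by $\mathcal H$ in polynomial time, under all distributions and with no teacher.*

*Proof.* Let $f$ be an unknown DNF and let $D$ be an unknown distribution. After adding dummy variables, we may suppose that $f$ is over $X_m$ and has at most $m$ terms. Choose a large $n$, polynomial in $m$, with $n^\beta\ge m$.

Let $F\subseteq\mathcal M_n$ be a large fibre, and let $T$ be the common teaching set of its members. By Theorem 4.4(ii), $F$ is $m$-universal through some projection $\pi$. The advice consists of $\pi$, $T$ and any advice needed by $\mathcal A$. It has polynomial length and depends on neither $f$ nor $D$.

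There is $c\in F$ with $c\circ\pi\equiv f$. Let $D'$ be the equal mixture of the image of $D$ under $\pi$ and the uniform distribution on the instances of $T$. If $T$ is empty, let $D'$ be the image of $D$.

We can generate examples of $c$ under $D'$ without knowing $c$. An example $(y,f(y))$ gives the example $(\pi(y),f(y))$, and the examples of $T$ are correctly labelled because $T=\mathcal T(c)$. Moreover $D'$ is helpful, with

$$1/D'_{\min}(c)\le\max(1,\,2\,Card(T)).$$

We run $\mathcal A$ with parameters $\epsilon/2$ and $\delta$, and stop it at the resulting polynomial time bound. With probability at least $1-\delta$, it returns a hypothesis $h$ of error at most $\epsilon/2$ under $D'$. Then $h\circ\pi$ has error at most $\epsilon$ with respect to $f$ under $D$. $\square$

### 5.2. The lower bound

We use the following theorem of Alekhnovich, Braverman, Feldman, Klivans and Pitassi.

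**Theorem 5.3** [1]**.** *If DNF formulas are PAC learnable in polynomial time with DNF hypotheses, then $\mathrm{NP}=\mathrm{RP}$.*

Their proof is a randomized polynomial-time reduction which calls the learner as a subroutine. With a nonuniform learner, the same reduction gives randomized polynomial-size circuits for NP. Amplifying and fixing the random bits then gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.

To treat decision lists we need one more step.

**Lemma 5.4.** *If DNF formulas are PAC learnable in polynomial time with decision lists as hypotheses, then they are PAC learnable in polynomial time with DNF hypotheses. The same holds for nonuniform learners.*

The proof is given in Appendix B. We can now show that a successful teacher must reveal nearly all of the target, however many examples it uses.

**Theorem 5.5.** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Let $C$ be the class of monotone DNF formulas, of DNF formulas, or of decision lists. Let $\mathcal T$ be any teacher with which $C$ is learnable, possibly nonuniformly. Then, for infinitely many $n$, $\mathcal T$ has no large fibre. For all large such $n$, if $c$ is uniform in $\mathcal M_n$, the Shannon entropies satisfy*

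$$\mathbf H(c\mid\mathcal T(c))\le2n^{-\beta}\,\mathbf H(c).$$

*Proof.* Suppose that there is a large fibre for all large $n$. By Proposition 5.2, DNF is nonuniformly PAC learnable by decision lists. Lemma 5.4 and the nonuniform form of Theorem 5.3 then give $\mathrm{NP}\subseteq\mathrm{P/poly}$.

When no fibre is large, $\mathbf H(c\mid\mathcal T(c))\le n^{-\beta}s\Lambda$. On the other hand, $\mathbf H(c)\ge(1-n^{-\beta})s\Lambda\ge s\Lambda/2$ for large $n$. $\square$

*Proof of Theorem 1.3(iii).* Take $\gamma=\beta/2$. For monotone DNF, DNF and decision lists, Lemma 5.1 gives a large fibre for all large $n$. By Theorem 5.5, $\mathrm{NP}\subseteq\mathrm{P/poly}$. The case of CNF reduces to that of DNF by negating the targets, the labels and the hypotheses. $\square$

Restricting the hypotheses to the target class was needed only to reach the conclusion about NP. With circuits as hypotheses, we get an equivalence which needs no complexity assumption.

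**Corollary 5.6.** *Let $s,w$ satisfy (1), and let $\gamma=\beta/2$. For nonuniform learners which output circuits, the following are equivalent:*

*(i) DNF is learnable under helpful distributions with some teacher satisfying the size bound of Theorem 1.3(iii);*

*(ii) DNF is PAC learnable in polynomial time in the standard distribution-free model.*

*Proof.* Lemma 5.1 and Proposition 5.2 show that (i) implies (ii). For the converse, use the empty teacher. $\square$

Evidence that DNF is hard to learn by any hypothesis class can be found in [6].

### 5.3. Comparison

The next table gives the number of useful examples for unrestricted width. The last column assumes that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and that $s$ and $n$ are polynomially related.

| class | teacher of [7, 13] | sufficient | not sufficient |
|---|---|---|---|
| DNF, CNF | $2s$ | $s$ (Sect. 2) | $(1-n^{-\gamma})s$ |
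| decision lists | $2s+2$ | $(1+\eta)s+2$ (Sect. 3) | $(1-n^{-\gamma})s$ |

The lower bound already holds for monotone targets. For these, the familiar teacher which gives the least satisfying point of each term is therefore asymptotically optimal, under the same assumptions.

## 6. Conclusion

The teaching sets of Denis and Gilleron can be reduced by a factor of essentially two, and by more when the terms are narrow. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and the parameters are polynomially related, no further constant factor can be saved. The required amount of information is that of the supports of the terms.

Theorem 5.5 bears on the problem of collusion between teacher and learner, discussed in [7, 10]. One might try to define collusion by the amount of information that the teaching set carries about the target. Under the hypotheses of that theorem, every successful teacher for DNF or for decision lists would then be colluding on the family $\mathcal M_n$, for infinitely many $n$. The statement is information-theoretic. It does not say that the learner can efficiently decode the target.

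Two questions remain open. The exponent of our algorithm for decision lists grows as $\eta$ tends to $0$, and we do not know whether a single polynomial-time learner can work with $s+o(s)$ useful examples. Our reduction is also nonuniform, since it is given a teaching set and a shattered set as advice. We do not know whether $\mathrm{NP}\ne\mathrm{RP}$ suffices for the lower bound against uniform learners.

## Appendix A. Proof of the induced matching lemma

We follow the geometric construction of [2]. Identify $[V]$ with $[36]^d\subset\mathbb Z^d$. Let $\mu$ be the mean of $\|u-v\|^2$ for independent uniform $u,v$, where the norm is Euclidean. Define

$$E=\{(u,v):\ \mu-d\le\|u-v\|^2\le\mu+d\}.$$

The quantity $\|u-v\|^2$ is a sum of $d$ independent variables with values in $[0,36^2]$. Hoeffding's inequality gives the stated bound on $|E|$.

Let $(u,v)$ and $(u',v')$ be edges with $u+v=u'+v'$. Put $p=u-v$ and $p'=u'-v'$. Then

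$$u-u'=\frac{p-p'}2,\qquad u-v'=u'-v=\frac{p+p'}2 .$$

By the parallelogram law,

$$\|u-v'\|^2+\|u-u'\|^2=\frac{\|p\|^2+\|p'\|^2}{2}\le\mu+d .$$

If $\|u-u'\|^2>2d$, it follows that $\|u-v'\|^2=\|u'-v\|^2<\mu-d$. In that case, neither $(u,v')$ nor $(u',v)$ is an edge.

The number of points $z\in\mathbb Z^d$ with $\|z\|^2\le2d$ is at most

$$\sum_{z\in\mathbb Z^d}2^{2d-\|z\|^2}=\Bigl(4\sum_{t\in\mathbb Z}2^{-t^2}\Bigr)^d<9^d .$$

Among the edges with a given sum $u+v$, an edge is determined by $u$. We can therefore colour these edges greedily with $9^d$ colours so that two distinct edges of the same colour satisfy $\|u-u'\|^2>2d$. Each colour class is an induced matching.

There are at most $71^d$ sums. The total number of matchings is thus at most $639^d\le648^d=2^{-d}V^2$. $\square$

## Appendix B. From decision lists to DNF hypotheses

We prove Lemma 5.4. The idea is to learn a disjunction of many copies of the target. The index of the first satisfied item of the hypothesis then depends little on a typical copy. The stability of this index has been studied for another purpose by Lovett, Wu and Zhang [14].

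Let $f$ be a DNF with at most $s$ terms over $X_n$, and let $D$ be a distribution. If $D(f=0)\le\epsilon/2$, the constant $1$ has error at most $\epsilon/2$. Suppose now that $D(f=0)>\epsilon/2$. Let $D_0$ be $D$ conditioned on $f=0$. It can be sampled by rejection.

Put $\epsilon'=\epsilon/60$. For an integer $k$ to be chosen, let

$$f^*(x_1,\dots,x_k)=f(x_1)\vee\dots\vee f(x_k).$$

This is a DNF with at most $ks$ terms. Draw independently $x\sim D_0^k$, a uniform $i\in[k]$, and $y\sim D$. Let $x^{i\to y}$ be $x$ with its $i$-th block replaced by $y$. Then $f^*(x)=0$ and $f^*(x^{i\to y})=f(y)$. Let $D^*$ be the equal mixture of the laws of $x$ and $x^{i\to y}$. We can generate examples of $f^*$ under $D^*$.

Run the given learner on these examples with accuracy $\epsilon'$ and failure probability $1/10$. Its output $h$ has at most $M$ items, where $M$ is polynomial in $k$, $n$, $s$ and $1/\epsilon$. We can thus choose a polynomial $k$ such that $2\ln M/k\le\epsilon'$. Suppose that $h$ has error at most $\epsilon'$ under $D^*$.

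Write the $j$-th term of $h$ as $t_j=t_{j,1}(x_1)\wedge\dots\wedge t_{j,k}(x_k)$. Let $\iota(x)$ be the index of the first term satisfied by $x$. Draw fresh $x\sim D_0^k$ and $i\in[k]$, put $j=\iota(x)$, and define

$$g(y)=\neg t_{j,i}(y)\ \vee\bigvee_{j'<j}t_{j'}(x^{i\to y}).$$

This is a DNF with at most $n+M$ terms. We have $g(y)=1$ if and only if $\iota(x^{i\to y})\ne\iota(x)$. We bound its expected error.

**Positive examples.** If $f(y)=1$ and $g(y)=0$, then $h(x^{i\to y})=h(x)$ while $f^*(x^{i\to y})\ne f^*(x)$. So $h$ is wrong on one of these two points. This has probability at most $2\epsilon'$.

**Negative examples.** Let $y\sim D_0$. Put $p_j=\Pr[\iota(x)=j]$ and $q_{j,i}=D_0(t_{j,i}=1)$, so that $p_j\le\prod_iq_{j,i}$. The pair $(x,x^{i\to y})$ is exchangeable. Also, $\iota(x^{i\to y})>\iota(x)$ is possible only if $y$ falsifies $t_{\iota(x),i}$. Using $1-q\le\ln(1/q)$ and summing over the $j$ with $p_j>0$, we get

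$$\Pr[g(y)=1]=2\Pr[\iota(x^{i\to y})>\iota(x)]\le\frac2k\sum_jp_j\sum_i(1-q_{j,i})\le\frac2k\sum_jp_j\ln\frac1{p_j}\le\frac{2\ln M}{k}\le\epsilon'.$$

The expected error of $g$ under $D$ is therefore at most $3\epsilon'=\epsilon/20$. By Markov's inequality, the error exceeds $\epsilon/2$ with probability at most $1/10$.

We limit the rejection sampling to a polynomial number of draws, chosen so that it fails with probability at most $1/10$ when $D(f=0)>\epsilon/2$. In that case, one trial produces a DNF of error at most $\epsilon/2$ with probability at least $7/10$.

The final algorithm makes $O(\log(2/\delta))$ independent trials and adds the constant $1$ to their outputs. It returns the candidate with the least error on a fresh sample of polynomial size. By Hoeffding's inequality, the result has error at most $\epsilon$ with probability at least $1-\delta$, whatever the value of $D(f=0)$. The reduction only calls the given learner as a subroutine, so it also applies to nonuniform learners. $\square$
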